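# Exploration in Stochastic Games with a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in an unknown ergodic zero-sum stochastic game against an arbitrary opponent whose actions are never observed. Regret is measured against the value of the game. We determine the optimal logarithmic regret, including its constant, for every *regular* game. In such a game, each best response to a minimax strategy itself guarantees the value. The class contains all ergodic turn-based games and all ergodic games with a strict pure saddle point in each state.

The optimal constant is the largest Burnetas–Katehakis constant among the MDPs obtained by fixing a stationary minimax strategy of the opponent. Thus, at leading order, the opponent gains nothing by adapting. In turn-based and strict-saddle games, it also gains nothing by being hidden. One algorithm, CAP (Calibrated Probing), attains the constant on all regular games and has sublinear regret on all ergodic games. Conversely, every non-regular game with full support belongs to a pair of games on one of which any algorithm has regret $\Omega(\sqrt T)$ over $T$ steps.

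## 1 Introduction

A learner often shares its environment with agents that it cannot see. It observes states and rewards, but not the decisions that produced them. A natural goal is then to earn the value of the underlying zero-sum game, whatever the other agents do. Without an opponent, the cost of learning an ergodic environment is known exactly: it is an explicit constant times $\log T$ (Burnetas and Katehakis, 1997). With a hidden opponent and more than one state, the available regret bounds grow polynomially in $T$. With a single state, logarithmic bounds are known, but the optimal constant is not.

Asymptotically optimal algorithms are hard to use against an opponent because they rely on only $O(\log T)$ exploratory observations. An opponent who influences these few observations controls what the learner believes. It can also make a bad policy look good for a long time and then punish it. The learner can neither sort its data by the opponent's action nor estimate the game.

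We show that these difficulties cost only $o(\log T)$ in regular games. Our results are the following.

1. We give an explicit constant $K(\phi)$ such that every uniformly good algorithm has regret at least $(K(\phi)-o(1))\log T$ on a regular game $\phi$ (Theorem 1). For turn-based and strict-saddle games, this holds even if the opponent's actions are revealed.
2. We show that regularity cannot be dropped, through an $\Omega(\sqrt T)$ lower bound that applies to each non-regular game with full support (Theorem 2).
3. Our main result is an algorithm with regret $(K(\phi)+o(1))\log T$ on every regular game, uniformly over adaptive opponents (Theorem 3). It does not know the opponent's action set, the gaps, or any mixing parameter. Both players may have several optimal actions.

The results are asymptotic for a fixed game. The algorithm is given the horizon, and rewards take finitely many values.

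## 2 Related Work

For ergodic MDPs, Burnetas and Katehakis (1997) found the optimal regret constant when rewards are known. Ok, Proutiere and Tranos (2018) treat unknown rewards. They show that, without structure, it suffices to consider alternative models that differ at one state-action pair. Theorem 1 is a direct application of these arguments. Lemma 2 below is a single-pair statement that holds against all opponent actions at once.

For average-reward stochastic games, Wei, Hong and Lu (2017) obtain $\tilde O(\sqrt T)$ regret under our ergodicity assumption, with observed opponent actions. With hidden actions, Tian et al. (2021) obtain regret with exponent $2/3$ in episodic games, and Liu et al. (2026) reach exponent $1/2$. Logarithmic or polylogarithmic bounds with observed actions are known for episodic turn-based games (Dou et al., 2022) and for matrix games (Maiti et al., 2025; Zhang, 2026).

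The closest result is due to Ito et al. (2026). For a matrix game with hidden actions and a strict pure saddle point, they prove regret
$$O\Big(\frac1{\Delta^c_{\min}}\sum_{a\ne a^*}\frac{\log T}{\Delta^r_a}\Big),$$
where $\Delta^r_a$ are the learner's gaps and $\Delta^c_{\min}$ is the opponent's smallest gap. In this special case, Theorem 3 removes $1/\Delta^c_{\min}$ from the coefficient of $\log T$ and makes the coefficient exact. Their bound holds at every horizon, whereas ours is asymptotic, and the opponent's gaps do enter our lower-order term. To our knowledge, no logarithmic bound with hidden actions was known for games with several states.

Our algorithm uses several known devices:

- the estimate, test and commit structure of Lattimore and Szepesvári (2017) and Dong and Ma (2023);
- a growing list of opponent strategies, as in the double oracle method (McMahan et al., 2003);
- random subsampling as a defence against corruption (Lykouris et al., 2018);
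- the dual form of the minimal divergence (Honda and Takemura, 2010);
- calibrated forecasts (Foster and Vohra, 1998), built from approachability (Blackwell, 1956) as in Mannor and Stoltz (2010), and applied to estimated signals as in Perchet (2011).

Charging the learner's losses to the opponent's deviations also appears in Ito et al. (2026).

## 3 Models and Objectives

A game has a finite state space $\mathcal S$ of size $S$, a finite set $\mathcal A$ of $A$ learner actions, and a finite set $\mathcal B$ of opponent actions. Rewards lie in a finite set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$. Let $\mathcal Z=\mathcal R\times\mathcal S$. We write $\mathcal P(\cdot)$ for the set of distributions on a finite set, and $\nu\cdot u$ for the expectation of $u$ under $\nu$.

At step $t$, in state $X_t$, the players simultaneously choose $A_t$ and $B_t$. The outcome $Z_t=(R_t,X_{t+1})$ is drawn from $\phi(X_t,A_t,B_t)\in\mathcal P(\mathcal Z)$. Functions of $b\in\mathcal B$ are extended linearly to $y\in\mathcal P(\mathcal B)$. The game is assumed *ergodic*: every pair of stationary deterministic policies induces an irreducible chain. An MDP is a game in which $b$ has no effect.

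**The learning problem.** The learner knows $\mathcal S,\mathcal A,\mathcal R$ and $T$. It observes only states, rewards and its own actions. The opponent knows the game and the algorithm. It sees the entire past, including the learner's past random draws, but not the draws of the current step. With $g^*$ the value of the game, the regret of an algorithm $\pi$ is
$$\mathrm{Reg}^\pi_T(\phi)=\sup_{\text{opponent},\,X_1}\ \mathbb E\sum_{t=1}^T(g^*-R_t).$$
We call $\pi$ *uniformly good* if its regret on each ergodic MDP is $o(T^\alpha)$ for every $\alpha>0$.

**Preliminaries and notation.** For $g\in\mathbb R$ and $h:\mathcal S\to\mathbb R$, define
$$u_x^{g,h}(r,x')=r+h(x')-h(x)-g .$$
By Hoffman and Karp (1966), an ergodic game has a value $g^*$ and a bias function $h^*$, unique up to a constant, with the following property. Writing $u_x=u_x^{g^*,h^*}$, the matrix game
$$Q(x,a,b)=\phi(x,a,b)\cdot u_x$$
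has value zero for each $x$. Let $H=\mathrm{sp}(h^*)=\max h^*-\min h^*$. We have
$$g^*-R_t=-u_{X_t}(Z_t)+h^*(X_{t+1})-h^*(X_t).\tag{1}$$
Hence, between two stopping times, the expected regret is within $H$ of $-\mathbb E\sum_tQ(X_t,A_t,B_t)$.

**Regular games.** Define the *safe* actions of the learner and the *free* actions of the opponent by
$$\mathcal O(x)=\{a:\ Q(x,a,b)\ge0\ \ \forall b\},\qquad \mathcal F(x)=\{b:\ Q(x,a,b)=0\ \ \forall a\in\mathcal O(x)\}.$$
A policy is safe if it uses only safe actions. A mixture $y$ is *minimax* at $x$ if $\max_aQ(x,a,y)=0$. The game is **regular** if, for every $x$ and every minimax $y$, each action $a$ with $Q(x,a,y)=0$ is safe.

**Lemma 1.** *In a regular game, $\mathcal O(x)$ and $\mathcal F(x)$ are nonempty, and the minimax mixtures at $x$ are exactly $\mathcal P(\mathcal F(x))$. There are $c_0,C_0>0$ such that, for all $x$,*
$$\frac1{|\mathcal O(x)|}\sum_{a\in\mathcal O(x)}Q(x,a,b)\ge c_0\qquad\text{for } b\notin\mathcal F(x),\tag{2}$$
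$$Q(x,a,y)\le-c_0+C_0\max_{a'\in\mathcal O(x)}Q(x,a',y)\qquad\text{for } a\notin\mathcal O(x),\ y\in\mathcal P(\mathcal B).\tag{3}$$

All proofs are deferred to the appendix.

## 4 Regret Lower Bounds

For $\nu\in\mathcal P(\mathcal Z)$, let
$$I_x(\nu)=\inf\{\mathrm{KL}(\nu,\nu'):\ \nu'\in\mathcal P(\mathcal Z),\ \nu'\cdot u_x>0\},$$
with $\inf\emptyset=\infty$. For a regular game, set
$$K(\phi)=\sum_xK_x,\qquad K_x=\sup_{y\in\mathcal P(\mathcal F(x))}\ \sum_{a\notin\mathcal O(x)}\frac{-Q(x,a,y)}{I_x(\phi(x,a,y))}.\tag{4}$$
By Pinsker's inequality, $K(\phi)\le SA(H+1)^2/(2\delta_{\min})$. Here $\delta_{\min}$ is the smallest value of $-Q(x,a,b)$ over unsafe $a$ and free $b$.

**Theorem 1.** *For every regular game $\phi$ and every uniformly good $\pi$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^\pi_T(\phi)}{\log T}\ge K(\phi).$$
*If each supremum in (4) is attained at a point mass, the bound also holds for learners that know $\mathcal B$ and observe $B_t$.*

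The proof uses only stationary opponents, so it is not evident that the bound is tight. In particular, the supremum in (4) is outside the sum over actions. An opponent who anticipates which action will be explored can choose $y$ separately for each action. This can increase the expression by a factor close to $A-1$, for example when each free action makes a different unsafe action nearly optimal.

### 4.1 Turn-based games and strict saddle points

A game is *turn-based* if, in each state, the outcome law depends on the action of at most one player. Every such game is regular. In the learner's states, $Q$ does not depend on $b$, and in the opponent's states all actions are safe.

A game is also regular if each matrix $Q(x,\cdot,\cdot)$ has a strict pure saddle point $(a^*_x,b^*_x)$. Then $\mathcal O(x)=\{a_x^*\}$ and $\mathcal F(x)=\{b_x^*\}$.

The second part of Theorem 1 applies to both classes. For a matrix game with Bernoulli means $m_{ab}$ and a strict saddle point $(a^*,b^*)$,
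$$K(\phi)=\sum_{a\ne a^*}\frac{m_{a^*b^*}-m_{ab^*}}{\mathrm{kl}(m_{ab^*},m_{a^*b^*})},$$
where $\mathrm{kl}$ is the Bernoulli divergence. This is the Lai–Robbins constant of the equilibrium column.

### 4.2 Games that are not regular

An algorithm designed for a single game has bounded regret on it, so a lower bound must involve at least two games.

**Theorem 2.** *Suppose that $\phi$ is not regular and that every $\phi(x,a,b)$ has full support. There are $c>0$ and an ergodic game $\psi$, with the same $\mathcal S,\mathcal A,\mathcal R$ and the same value, such that for all large $T$ and every $\pi$,*
$$\max\{\mathrm{Reg}^\pi_T(\phi),\ \mathrm{Reg}^\pi_T(\psi)\}\ge c\sqrt T .$$

## 5 Algorithms

The learner cannot identify the game, so CAP tests a candidate pair $(g,h)$ instead. If $g$ exceeds $g^*$, it is enough to check that rewards keep arriving at a rate close to $g$. Otherwise, the next lemma shows that any substantial error in $(g,h)$ is visible at one state-action pair, whatever the opponent does.

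**Lemma 2.** *Let $\phi$ be regular. There is $C_1$ such that, for all $\theta>0$, $g\le g^*+\theta$ and $h$, at least one of the following holds:*

*(a) there are $x$ and $a\in\mathcal O(x)$ with $\phi(x,a,b)\cdot u_x^{g,h}>\theta$ for all $b$;*

*(b) $\|u_x^{g,h}-u_x\|_\infty\le C_1\theta$ for all $x$.*

**Parameters.** Put $\Lambda=\log T$, $\varepsilon=1/\log\Lambda$, and
$$\ell_1=\lceil\Lambda^{1/2}\rceil,\quad \ell_2=\lceil\Lambda^2\rceil,\quad n_1=\lceil\Lambda^9\rceil,\quad n_2=\lceil\Lambda^8\rceil,\quad p=\Lambda^{-4},\quad \bar k=\lceil\Lambda/\varepsilon\rceil .$$
For the finitely many $T$ that are too small for the description below, the algorithm plays arbitrarily.

A *column* is a family $\mu=(\mu_a)_a$ of distributions on $\mathcal Z$. The distance between columns is $\max_a\|\mu_a-\mu'_a\|_1$, unless the Euclidean norm is specified.

**Block$(\sigma,\ell)$.** Play the stationary randomized policy $\sigma$ for $\ell$ steps. For each $x$, return the column $\hat\mu^x$ of empirical outcome distributions in this block. Unvisited pairs are assigned the uniform distribution.

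**Exploit$(\sigma,\gamma,\ell)$.** Play $\sigma$ until, for some $m$, the total reward of the first $m$ steps is less than $m\gamma-\ell$. We call this event an *alarm*.

**Discover$(\ell)$.** Run a block of length $\ell$ with the uniform policy, and set $\mathcal L(x)=\{\hat\mu^x\}$. Then repeat the following *epoch* until the allotted time ends.

1. Solve the game in which the opponent chooses, in state $x$, a column from $\mathcal L(x)$. Let $(\hat g,\hat h)$ be its value and bias, and $\hat\sigma$ an optimal stationary policy of the learner. Let $\bar\mu^x$ be a minimax mixture of the columns in $\mathcal L(x)$. Set
$$\hat{\mathcal O}(x)=\{a:\ \bar\mu^x_a\cdot u_x^{\hat g,\hat h}\ge-\varepsilon\}.$$
2. Run Exploit$(\mathrm{Unif}(\hat{\mathcal O}),\ \hat g-\varepsilon^2,\ \ell)$.
3. Repeat Block$((1-\varepsilon^3)\hat\sigma+\varepsilon^3\mathrm{Unif}(\mathcal A),\ \ell)$ until some $\hat\mu^x$ is at distance more than $\varepsilon^3$ from every column in $\mathcal L(x)$. Add each such column to its list.

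The output is the pair $(\hat g,\hat{\mathcal O})$ of the last epoch started. Here and below, if an empirical model is not ergodic, we use value $0$, bias $0$, arbitrary policies and, in step 1, $\hat{\mathcal O}(x)=\mathcal A$.

> **Algorithm 1: CAP**
>
> **Phase 1 (discover).** Run Discover$(\ell_1)$ for $n_1$ steps. Call its output $(g_1,\hat{\mathcal O})$.
>
> **Phase 2 (estimate).** Run Block$(\mathrm{Unif}(\hat{\mathcal O}),n_2)$. Solve the empirical MDP with action sets $\hat{\mathcal O}(x)$. Let $g_2,h_2,f$ be its optimal gain, its bias and a deterministic optimal policy. Set $\tilde u_x=u_x^{g_2,h_2}+\varepsilon$.
>
> **Phase 3 (probe).** Set $W(x,a)=1$ for $a\notin\hat{\mathcal O}(x)$. State $x$ *passes* once $W(x,a)\ge T$ holds simultaneously for all such $a$. It is *active* until it passes or has received $\bar k$ probes. For $n_2$ steps, toss a coin with head probability $p$. On heads in an active state, make a probe as described below. Otherwise play uniformly in $\hat{\mathcal O}(X_t)$.
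>
> **Phase 4 (commit).** Let $\gamma=\max\{g_1-\varepsilon,\ g_2-\varepsilon^2\}$. If all states have passed, run Exploit$(f,\gamma,\ell_2)$. After an alarm, or if some state has not passed, run a fresh Discover$(\ell_2)$ until time $T$.

**Probes.** Fix $x$ and let $U=\mathcal A\setminus\hat{\mathcal O}(x)$. For $\mu\in\mathcal P(\mathcal Z)^U$, let $\lambda_a(\mu)$ maximize
$$\mu_a\cdot\log(1-\lambda\tilde u_x)\quad\text{over } \lambda\in[0,1/\varepsilon]\text{ such that }1-\lambda\tilde u_x\ge\varepsilon\text{ on }\mathcal Z.\tag{5}$$
Let $\hat I_a(\mu)$ be the larger of $\varepsilon$ and this maximum. Define
$$s(\mu)=\Big(\sum_{a\in U}1/\hat I_a(\mu)\Big)^{-1},\qquad w_\mu(a)=s(\mu)/\hat I_a(\mu).$$
These weights are chosen so that, when $\mu$ is the true column, all tests advance at the common rate $s(\mu)$.

Let $\mathcal G$ be a smallest Euclidean $\varepsilon^3$-net of $\mathcal P(\mathcal Z)^U$. The $k$-th probe in $x$ draws a forecast $\mu^k\sim q_k\in\mathcal P(\mathcal G)$ and plays $a_k\sim w_{\mu^k}$. On observing $z_k$, it multiplies $W(x,a_k)$ by $1-\lambda_{a_k}(\mu^k)\tilde u_x(z_k)$.

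It remains to define $q_k$. Let $e_k\in\mathbb R^{U\times\mathcal Z}$ equal $1/w_{\mu^k}(a_k)$ at $(a_k,z_k)$ and zero elsewhere. In the Euclidean space $(\mathbb R^{U\times\mathcal Z})^{\mathcal G}$, set
$$V_k(\mu)=\sum_{i\le k:\,\mu^i=\mu}(e_i-\mu),\qquad \mathcal V=\Big\{v:\ \sum_{\mu\in\mathcal G}\|v(\mu)\|_2\le\varepsilon^3\Big\}.$$
Let $d_k$ be $V_k$ minus its projection on $k\mathcal V$. Choose $q_{k+1}$ so that
$$\sum_{\mu\in\mathcal G}q_{k+1}(\mu)\langle d_k(\mu),\nu-\mu\rangle\le\varepsilon^3\max_\mu\|d_k(\mu)\|_2\qquad\text{for all }\nu\in\mathcal P(\mathcal Z)^U.\tag{6}$$
For each fixed $\nu$, a point mass at a nearest grid point satisfies (6). The minimax theorem therefore provides $q_{k+1}$.

**Theorem 3.** *For every regular game $\phi$,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}^{\mathrm{CAP}}_T(\phi)}{\log T}=K(\phi).$$
*For every ergodic game, regular or not, $\mathrm{Reg}^{\mathrm{CAP}}_T(\phi)=o(T)$.*

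The proof addresses three ways in which the opponent can interfere. To spoil Phase 1, it must let the learner earn more than $g^*$ on average for $n_1$ steps. To spoil a probe, it must use non-free actions on about $1/p$ steps, each of which benefits the learner. In both cases the learner's gain exceeds the cost of starting again. Finally, the opponent can switch among free actions at no cost. Calibration makes such switching no more harmful than the worst fixed mixture.

## 6 Extensions and Future Work

The lists and grids in CAP can have size exponential in $SA$, and we have not optimized the $o(\log T)$ term. It remains open whether the same constant can be attained with polynomial computation and polynomial lower-order terms. Removing the knowledge of $T$, or obtaining $\tilde O(\sqrt T)$ regret on non-regular games with the same algorithm, would also be of interest. Beyond ergodic games, the opponent may prevent visits to some states, and Lemma 2 would need a replacement.

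## A Preliminaries and Proofs of Lemmas 1 and 2

Throughout, $C,c>0$ depend only on the game and may change from line to line. We write $N(x)$, $N(x,a)$ and $N(x,a,z)$ for counts over the period under consideration. We use four standard facts.

**Visits.** View $(a,b)$ as a joint action in an ergodic MDP. For a target state $x_0$, let $v(x)$ be the maximal expected hitting time of $x_0$ from $x$. There is $D\ge1$ such that $0\le v\le D$ for all targets, and
$$\mathbb E[v(X_{t+1})-v(X_t)\mid X_t,A_t,B_t]\le-1+(D+1)\mathbf 1\{X_t=x_0\}.\tag{7}$$
Sum (7) over $n$ steps and apply Azuma's inequality. For any behaviour of the players,
$$\mathbb E N(x_0)\ge\frac{n-D}{D+1},\qquad \mathbb P\Big[N(x_0)<\frac n{2D+2}\Big]\le Ce^{-cn}.\tag{8}$$

**Spans.** Let $P$ be a transition matrix whose expected hitting times are at most $D'$, and let $\theta\ge0$. Optional stopping at these hitting times gives
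$$Pd-d\ge-\theta\quad\Longrightarrow\quad\mathrm{sp}(d)\le D'\theta.\tag{9}$$

**Stationary averages.** Suppose outcome laws $(\nu_x)_x$ induce an irreducible chain with stationary law $\varpi$ and average reward $\bar g$. Then, for all $(g,h)$,
$$\sum_x\varpi(x)\,\nu_x\cdot u_x^{g,h}=\bar g-g.\tag{10}$$

**Duality** (Honda and Takemura, 2010). If $\nu\cdot u_x<0$, then
$$I_x(\nu)\le\sup\{\nu\cdot\log(1-\lambda u_x):\ \lambda\ge0,\ 1-\lambda u_x>0\text{ on }\mathcal Z\}.\tag{11}$$
We recall the proof. Let $M=\max u_x$. If $M\le0$, the right side is infinite. Otherwise it equals the maximum over $[0,1/M]$, attained at some $\lambda>0$.

The first-order condition gives $\nu\cdot\frac{u_x}{1-\lambda u_x}\le0$, with equality if $\lambda<1/M$. So the measure $\nu/(1-\lambda u_x)$ on the support of $\nu$ has mass $m=1+\lambda\,\nu\cdot\frac{u_x}{1-\lambda u_x}\le1$. Add mass $1-m$ at a maximizer of $u_x$, and call the result $\nu'$. Then
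$$\nu'\cdot u_x=(1-m)(M-1/\lambda)=0,\qquad \mathrm{KL}(\nu,\nu')\le\nu\cdot\log(1-\lambda u_x).$$
Mixing $\nu'$ with a vanishing point mass at that maximizer makes the mean positive and proves (11).

**Proof of Lemma 1.** Let $y$ be minimax at $x$. It has a best response, which is safe by regularity. Each safe $a$ has $Q(x,a,\cdot)\ge0$ and $Q(x,a,y)\le0$, so $y\in\mathcal P(\mathcal F(x))$.

If unsafe actions exist, consider $y'\mapsto\max_{a\notin\mathcal O(x)}Q(x,a,y')$ on $\mathcal P(\mathcal F(x))$. This function never vanishes, since a zero would be a minimax mixture with an unsafe best response. It is nonpositive at $y$, so by continuity it is negative everywhere. Whether or not unsafe actions exist, every element of $\mathcal P(\mathcal F(x))$ is therefore minimax.

Choose $c_0\in(0,1]$ so that (2) holds and $Q(x,a,b)\le-c_0$ for unsafe $a$ and free $b$. For any $y$, let $m=y(\mathcal B\setminus\mathcal F(x))$. By (2), the maximum in (3) is at least $c_0m$. Also $Q(x,a,y)\le-c_0+(H+2)m$ for unsafe $a$. This proves (3) with $C_0=(H+2)/c_0$. $\square$

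**Proof of Lemma 2.** Suppose (a) fails. For each $x$, choose a safe $a_x$ and an action $b_x$ with $\phi(x,a_x,b_x)\cdot u_x^{g,h}\le\theta$. Let $P$ be the resulting transition matrix, and let $d=h^*-h$. Then
$$(Pd-d)(x)=Q(x,a_x,b_x)-\phi(x,a_x,b_x)\cdot u_x^{g,h}+g^*-g\ \ge\ g^*-g-\theta.$$
At a maximizer of $d$ this gives $g\ge g^*-\theta$. It also gives $Pd-d\ge-2\theta$, so $\mathrm{sp}(d)\le2D\theta$ by (9). Hence (b) holds with $C_1=2D+1$. $\square$

## B Proof of Theorem 1

We use the change of measure of Burnetas and Katehakis (1997) and Ok et al. (2018). Fix $y_x\in\mathcal P(\mathcal F(x))$ for each $x$, and let the opponent draw $B_t\sim y_{X_t}$. The learner then faces the ergodic MDP $M(x,a)=\phi(x,a,y_x)$, whose optimal gain and bias are $g^*$ and $h^*$. By (1), its regret in $M$ is within $H$ of
$$\sum_x\sum_{a\notin\mathcal O(x)}-Q(x,a,y_x)\,\mathbb E_MN(x,a).\tag{12}$$

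Fix an unsafe pair $(x,a)$ and a law $\nu'$ with $\nu'\cdot u_x>0$ and $\mathrm{KL}(M(x,a),\nu')<\infty$. Replace $M(x,a)$ by $\nu'$ to obtain an MDP $M'$. It is ergodic because no transition has been removed.

By (10), the policy that plays $a$ in $x$ and safe actions elsewhere has gain above $g^*$ in $M'$. Every policy avoiding $(x,a)$ has gain at most $g^*$. Since any policy whose Bellman gaps all vanish is optimal, every action other than $a$ has a positive gap at $x$ in $M'$.

Let $E=\{N(x,a)\le\sqrt T\}$. Uniform goodness and Markov's inequality give $\mathbb P_M(E)\to1$. Uniform goodness also gives $\mathbb E_{M'}[N(x)-N(x,a)]=o(T^\alpha)$. With (8), this yields $\mathbb P_{M'}(E)=o(T^{\alpha-1})$ for every $\alpha>0$. By the chain rule and data processing,
$$\mathbb E_MN(x,a)\,\mathrm{KL}(M(x,a),\nu')\ge\mathbb P_M(E)\log\frac1{\mathbb P_{M'}(E)}-\log2\ge(1-o(1))\log T.$$
Optimize over $\nu'$, substitute in (12), and optimize over $(y_x)_x$.

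If all $y_x$ are point masses, $B_t$ is the same function of $X_t$ under $M$ and $M'$. Observing it leaves the argument unchanged. $\square$

## C Proof of Theorem 2

Since $\phi$ is not regular, there are a state $x$, a minimax $y_x$, and actions $a,b$ with $Q(x,a,y_x)=0>Q(x,a,b)$. Choose minimax mixtures in the other states, and let $M$ be the resulting MDP.

The game $\psi$ has two opponent actions. Action $0$ induces $M$. Action $1$ also induces $M$, except at the pairs $(x,a')$ with $a'\ne a$. There it uses a full-support law with a strictly smaller mean of $u_x$. Such a law exists because $M(x,a')$ has full support and $u_x$ is not constant. The pair $(g^*,h^*)$ solves the optimality equations of $\psi$, so $\psi$ has value $g^*$.

Let $\theta=\kappa/\sqrt T$ and $N'=N(x)-N(x,a)$. In $\phi$, let the opponent play $(1-\theta)y_x+\theta\delta_b$ in $x$ and the chosen mixtures elsewhere. In $\psi$, let it play action $1$ with probability $\theta$. By (1), for some $c_1>0$,
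$$\mathrm{Reg}^\pi_T(\phi)\ge\theta\,\mathbb E_\phi[c_1N(x,a)-(H+1)N']-H,\qquad \mathrm{Reg}^\pi_T(\psi)\ge\theta c_1\mathbb E_\psi N'-H.$$

By full support, the learner's observations in either case have divergence at most $CT\theta^2=C\kappa^2$ from those in $M$. By Pinsker's inequality, replacing either expectation by $\mathbb E_M$ changes it by at most $C\kappa T$. Therefore
$$\mathrm{Reg}^\pi_T(\phi)+\Big(1+\frac{H+1}{c_1}\Big)\mathrm{Reg}^\pi_T(\psi)\ge\theta\big(c_1\mathbb E_MN(x)-C\kappa T\big)-C.$$
By (8), the right side is at least $c\sqrt T$ for a small fixed $\kappa$ and all large $T$. $\square$

## D Proof of Theorem 3

All statements below hold for $T$ above a threshold depending only on $\phi$. They are uniform over opponents, and they hold conditionally on the history at the start of the routine concerned. We state five lemmas, deduce the theorem, and then prove the lemmas.

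Consider Block$(\sigma,\ell)$. Let $\bar y_x$ be the empirical distribution of the opponent's actions at the visits to $x$. The block is *accurate* if, for every $x$ and every $a$ with $\sigma(a|x)>0$,
$$N(x)\ge\frac{\ell}{2D+2},\qquad\Big|\frac{N(x,a)}{N(x)}-\sigma(a|x)\Big|\le\varepsilon^3,\qquad\|\hat\mu^x_a-\phi(x,a,\bar y_x)\|_1\le\varepsilon^3 .$$

**Lemma 3.** *Suppose all positive probabilities of $\sigma$ are at least $\varepsilon^3/A$. Then a block is inaccurate with probability at most $Ce^{-c\varepsilon^{12}\ell}$. An empirical game or MDP built from accurate blocks is ergodic, and its bias has span at most $2D$.*

**Lemma 4.** *Let $\gamma\le1$. If Exploit$(\sigma,\gamma,\ell)$ lasts $m$ steps, it earns at least $m\gamma-\ell-1$. If $\sigma$ is safe, its expected regret is at most $H$. If moreover $\gamma\le g^*-\varepsilon^2/2$, an alarm has probability at most $Ce^{-c\varepsilon^2\ell}$.*

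A run of Discover *succeeds* if its output satisfies $\hat{\mathcal O}=\mathcal O$ and $\hat g\le g^*+2\varepsilon^2$.

**Lemma 5.** *Run Discover$(\ell)$ for $n\le T$ steps, with $\ell\ge\ell_1$. Let $\rho=\varepsilon^{-C}\ell+Cn^2e^{-c\varepsilon^{12}\ell}$.*

*(i) In any ergodic game, the expected regret is at most $\rho+2\varepsilon^2n$. If all blocks are accurate, then $\hat g\ge g^*-\varepsilon^2$ in every epoch.*

*(ii) In a regular game, the expected regret is at most $\rho-\varepsilon^2n\,\mathbb P[\text{the run does not succeed}]$.*

Let $\mathcal I$ be the event that all states pass, $\gamma<g^*$, and $f$ is not safe.

**Lemma 6.** *In a regular game, $\mathbb P(\mathcal I)\le2/T$.*

Let $\Gamma$ be the sum of $-u_{X_t}(Z_t)$ over all probes.

**Lemma 7.** *Let $\phi$ be regular. Suppose that, at the start of Phase 3, $\hat{\mathcal O}=\mathcal O$ and $\|\tilde u_x-u_x\|_\infty\le2\varepsilon$ for all $x$. Outside an event of probability $e^{-\Lambda^{1/4}}$, the following holds. If the opponent's action is free at every probe, then all states pass and $\Gamma\le(K(\phi)+o(1))\Lambda$.*

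We now prove the theorem, starting with a regular game. Let $\mathcal E$ be the event that Phase 1 succeeds.

**A. Phases 1 and 4.** For every fixed $C$, we have $\varepsilon^{-C}=\Lambda^{o(1)}$. By Lemma 5(ii), the expected regret of Phase 1 is therefore at most
$$o(\Lambda)-\varepsilon^2n_1\mathbb P(\mathcal E^c).\tag{13}$$
The same lemma bounds the expected regret of Discover$(\ell_2)$ by $\Lambda^3$.

Outside $\mathcal I$, the call to Exploit in Phase 4, if it is made, has $\gamma\ge g^*$ or a safe policy. By Lemma 4, the expected regret of Phase 4, given the history at its start, is at most
$$2\Lambda^3+T\mathbf 1_{\mathcal I}.\tag{14}$$
This bound improves to $H+1$ if all states pass, $f$ is safe and $\gamma\le g^*-\varepsilon^2/2$. In that case an alarm has probability at most $1/T$.

**B. Regret after a successful first phase.** Condition on a history of Phase 1 in $\mathcal E$. Then $f$ is safe. Let $\Delta$ count the steps of Phases 2 and 3 at which $B_t\notin\mathcal F(X_t)$. The learner's current draws are conditionally independent of $B_t$. By (1) and (2), the expected regret of these two phases is at most
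$$H+\mathbb E\Gamma-c_0(1-p)\mathbb E\Delta.\tag{15}$$

Suppose that the block of Phase 2 is accurate and contains at most $\Lambda^4$ non-free actions. Then $\bar y_x(\mathcal B\setminus\mathcal F(x))\le C\Lambda^{-4}$, so $\hat\mu^x_{f(x)}\cdot u_x\le C\varepsilon^3$. Applying (10) to the empirical chain of $f$ gives $g_2\le g^*+C\varepsilon^3$. Since $g_1\le g^*+2\varepsilon^2$, we obtain $\gamma\le g^*-\varepsilon^2/2$.

For every safe pair, the empirical optimality equation and accuracy give $\phi(x,a,\bar y_x)\cdot u_x^{g_2,h_2}\le C\varepsilon^3$. This excludes case (a) of Lemma 2 with $\theta=\varepsilon^2$. Case (b) then gives $\|\tilde u_x-u_x\|_\infty\le2\varepsilon$, so Lemma 7 applies.

Let $\mathcal H$ be the event that all states pass, $\gamma\le g^*-\varepsilon^2/2$, and $\Gamma$ satisfies the bound of Lemma 7. Markov's inequality gives $\mathbb P[\Delta>\Lambda^4]\le\Lambda^{-4}\mathbb E\Delta$. The probability that some probe meets a non-free action is at most $p\,\mathbb E\Delta$. With Lemmas 3 and 7,
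$$\mathbb P(\mathcal H^c)\le2\Lambda^{-4}\mathbb E\Delta+2e^{-\Lambda^{1/4}}.$$

We always have $\Gamma\le(H+1)S\bar k\le\Lambda^3$. By (15) and part A, the expected regret of Phases 2–4 is at most
$$(K(\phi)+o(1))\Lambda+3\Lambda^3\mathbb P(\mathcal H^c)-\frac{c_0}2\mathbb E\Delta\ \le\ (K(\phi)+o(1))\Lambda+\Big(\frac6\Lambda-\frac{c_0}2\Big)\mathbb E\Delta .$$
The last term is nonpositive for large $T$.

**C. Conclusion for regular games.** On $\mathcal E^c$, Phases 2 and 3 cost at most $2n_2$. Combining (13), (14), Lemma 6 and part B,
$$\mathrm{Reg}^{\mathrm{CAP}}_T(\phi)\le(K(\phi)+o(1))\Lambda+(2n_2+2\Lambda^3-\varepsilon^2n_1)\mathbb P(\mathcal E^c)+2.$$
The coefficient of $\mathbb P(\mathcal E^c)$ is negative for large $T$, which proves the upper bound. Ergodic MDPs are regular, so CAP is uniformly good. Theorem 1 then gives the matching lower bound.

**D. Arbitrary ergodic games.** Phases 1–3 last $o(T)$ steps. By Lemmas 3 and 5(i), $\gamma\ge g_1-\varepsilon\ge g^*-2\varepsilon$ with probability $1-o(1)$. On this event, the call to Exploit costs at most $2\varepsilon T+\ell_2+1$. The final call to Discover costs $o(T)$ in expectation by Lemma 5(i). $\square$

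### D.1 Proof of Lemma 3

The first condition of accuracy follows from (8). Because moves are simultaneous,
$$N(x,a,z)-\sigma(a|x)N(x)\,\phi(x,a,\bar y_x)(z)$$
is a sum of $\ell$ martingale differences bounded by one. For any fixed $c'>0$, Azuma's inequality bounds all these sums in absolute value by $c'\varepsilon^6\ell$, except with probability $Ce^{-c\varepsilon^{12}\ell}$.

We have $\sigma(a|x)N(x)\ge\varepsilon^3\ell/(A(2D+2))$. For small $c'$, the vector $N(x,a,\cdot)/(\sigma(a|x)N(x))$ is thus within $\varepsilon^3/2$ of $\phi(x,a,\bar y_x)$ in $\ell_1$. Its total mass gives the second condition. Normalizing it at most doubles the error, which gives the third.

Perturbing outcome laws by $\varepsilon^3$ changes the drift in (7) by at most $D\varepsilon^3\le1/2$. All expected hitting times in the empirical model are therefore at most $2D$, and the model is ergodic. Under its optimal strategies, its bias satisfies $P\hat h-\hat h\ge-1$. The span bound follows from (9). $\square$

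### D.2 Proof of Lemma 4

The first claim holds because there is no alarm after $m-1$ steps. The second follows from (1).

For the third, let $\xi_t=u_{X_t}(Z_t)-Q(X_t,A_t,B_t)$. These are martingale differences with conditional range at most $H+1$. Put $\beta=4\varepsilon^2/(H+1)^2$. By Hoeffding's lemma,
$$\exp\Big(-\beta\sum_{t\le m}\xi_t-\beta m\varepsilon^2/2\Big)$$
is a supermartingale. Under safe play, an alarm at step $m$ implies $\sum_{t\le m}\xi_t<-m\varepsilon^2/2-\ell+H$. Ville's inequality bounds the probability that this ever happens by $e^{-\beta(\ell-H)}$. $\square$

### D.3 Proof of Lemma 5

Each completed epoch adds a column, and each list is $\varepsilon^3$-separated in a bounded set of fixed dimension. So there are at most $J=\varepsilon^{-C}$ epochs. Consider an epoch preceded only by accurate blocks, and write $\hat u_x=u_x^{\hat g,\hat h}$. By Lemma 3, $|\hat u_x|\le2D+1$.

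**The estimated value.** The mixture $\bar\mu^x$ is within $\varepsilon^3$ of $\phi(x,\cdot,y_x)$ for some $y_x\in\mathcal P(\mathcal B)$. Since $\bar\mu^x$ is minimax in the empirical game,
$$\phi(x,a,y_x)\cdot\hat u_x\le C\varepsilon^3\qquad\text{for all }x,a.\tag{16}$$
An optimal policy of the true game earns at least $g^*$ against $(y_x)_x$. By (10) and (16), $\hat g\ge g^*-C\varepsilon^3\ge g^*-\varepsilon^2$. Moreover, $\hat g$ is nonincreasing over such epochs, since the opponent's lists only grow.

**The estimated safe sets.** In a regular game,
$$\hat g\le g^*+2\varepsilon^2\quad\Longrightarrow\quad\hat{\mathcal O}=\mathcal O.\tag{17}$$
Indeed, (16) excludes case (a) of Lemma 2 with $\theta=2\varepsilon^2$, so $\|\hat u_x-u_x\|_\infty\le C\varepsilon^2$. Safe actions then satisfy $\bar\mu^x_a\cdot\hat u_x\ge-C\varepsilon^2\ge-\varepsilon$. By (16), they also satisfy $Q(x,a,y_x)\le C\varepsilon^2$. By (3), unsafe actions therefore satisfy $\bar\mu^x_a\cdot\hat u_x\le-c_0+C\varepsilon^2<-\varepsilon$.

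**Blocks that add no column.** Every $\mu\in\mathcal L(x)$ satisfies $\sum_a\hat\sigma(a|x)\,\mu_a\cdot\hat u_x\ge0$. In an accurate block that adds no column, it follows that
$$\sum_t\hat u_{X_t}(Z_t)=\sum_{x,a}N(x,a)\,\hat\mu^x_a\cdot\hat u_x\ge-C\varepsilon^3\ell .$$
The reward of this block is thus at least
$$\ell\hat g-C\varepsilon^3\ell-2D\ \ge\ \ell(\hat g-\varepsilon^2/2).\tag{18}$$
By (18) and Lemma 4, an epoch of length $m$ whose completed blocks are accurate earns at least
$$m(\hat g-\varepsilon^2)-2\ell-1.\tag{19}$$
Summing (19) over epochs and applying Lemma 3 proves (i).

**Proof of (ii).** We may assume $n>\ell$, since otherwise the claim is immediate. Call *mishap* either an inaccurate completed block, or an alarm in an epoch with $\hat g\le g^*+\varepsilon^2/2$. By (17) and Lemmas 3 and 4, a mishap occurs with probability $q\le Cne^{-c\varepsilon^{12}\ell}$.

Up to the first mishap, the regret decomposes as follows.

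- The initial block costs at most $\ell$.
- Step 3 is entered only when $\hat g>g^*+\varepsilon^2/2$. By (18), it costs at most $\ell$ per epoch.
- Step 2 costs at most $\ell+1$ when $\hat g\ge g^*+\varepsilon^2$, by Lemma 4.
- The remaining executions of step 2 are safe, by (17). Their total regret $Y$ satisfies $\mathbb EY\le JH$.

Let $\mathcal U$ be the event that no mishap occurs and the last $\hat g$ exceeds $g^*+2\varepsilon^2$. On $\mathcal U$, all epochs have $\hat g>g^*+2\varepsilon^2$. Then $Y=0$, and (19) bounds the regret by $CJ\ell-\varepsilon^2n$. On every sample path, the regret is therefore at most
$$Y+CJ\ell+n\mathbf 1\{\text{mishap}\}-\varepsilon^2n\mathbf 1_{\mathcal U}.$$
By (17), the run fails to succeed with probability at most $q+\mathbb P(\mathcal U)$. Taking expectations proves (ii). $\square$

### D.4 Proof of Lemma 6

The block of Phase 2 is inaccurate with probability at most $1/T$. Condition on a history in which it is accurate, $\gamma<g^*$, and $f$ is not safe. Then $g_2<g^*+\varepsilon^2$. Write $\hat u_x=u_x^{g_2,h_2}$. The empirical optimality equation and accuracy give
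$$\phi(x,a,\bar y_x)\cdot\hat u_x\le C\varepsilon^3\quad\text{for }a\in\hat{\mathcal O}(x),\qquad\phi(x,f(x),\bar y_x)\cdot\hat u_x\ge-C\varepsilon^3.\tag{20}$$
We claim that some pair $(x,a)$ with $a\notin\hat{\mathcal O}(x)$ satisfies
$$\phi(x,a,b)\cdot\tilde u_x\ge0\qquad\text{for all }b.\tag{21}$$

Apply Lemma 2 with $\theta=\varepsilon^2$. In case (a), the pair it provides satisfies (21), and it lies outside $\hat{\mathcal O}$ by (20).

In case (b), every safe pair satisfies (21), because $\tilde u_x\ge u_x$. It is then enough to show that some safe pair lies outside $\hat{\mathcal O}$. If none did, (20) would give $Q(x,a,\bar y_x)\le C\varepsilon^2$ for all safe pairs, and $Q(x,f(x),\bar y_x)\ge-C\varepsilon^2$ for all $x$. By (3), $f$ would be safe, a contradiction.

The pair in (21) is determined before Phase 3. Whatever the opponent does, its statistic $W(x,a)$ is a nonnegative supermartingale starting at one. It reaches $T$ with probability at most $1/T$, and state $x$ cannot pass otherwise. $\square$

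### D.5 Proof of Lemma 7

Fix $x$ with $U=\mathcal A\setminus\mathcal O(x)$ nonempty. Let $\nu^i=(\phi(x,a,B_t))_{a\in U}$, where $t$ is the time of the $i$-th probe in $x$. Martingales below are indexed by probes, with zero increments after the last probe. We condition on the past, on the coin and on $B_t$, which leaves the law of $(\mu^i,a_i)$ unchanged. Given also $\mu^i$, the mean of $e_i$ is $\nu^i$.

All logarithms in (5) are bounded in absolute value by $C\log(1/\varepsilon)$. Hence $w_\mu(a)\ge\varepsilon^2$ and $\|e_i\|_2\le\varepsilon^{-2}$. Also $|\mathcal G|\le\varepsilon^{-C}$.

**Calibration.** Let $v_k=(V_k-d_k)/k\in\mathcal V$, with $v_0=0$. The projection property gives
$$\langle d_k,v_k\rangle=\max_{v\in\mathcal V}\langle d_k,v\rangle=\varepsilon^3\max_\mu\|d_k(\mu)\|_2.$$
Put $Y_{k+1}=V_{k+1}-V_k-v_k$. Then $\|Y_{k+1}\|_2\le C\varepsilon^{-2}$. By (6), $\langle d_k,Y_{k+1}\rangle$ has nonpositive conditional mean. Since $(k+1)v_k\in(k+1)\mathcal V$,
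$$\|d_{k+1}\|_2^2\le\|d_k+Y_{k+1}\|_2^2\le\|d_k\|_2^2+2\langle d_k,Y_{k+1}\rangle+C\varepsilon^{-4}.$$

Stop when $\|d_k\|_2$ first exceeds $\Lambda^{3/4}$. For this to happen within $\bar k$ probes, a supermartingale with increments bounded by $C\Lambda^{3/4}\varepsilon^{-2}$ must exceed $\Lambda^{3/2}/2$. By Azuma's maximal inequality, this has probability at most $e^{-c\varepsilon^5\sqrt\Lambda}$.

The same inequality bounds every coordinate of $\sum_{i\le k:\mu^i=\mu}(e_i-\nu^i)$ by $\Lambda^{3/4}$ in absolute value, for all $\mu$ and $k\le\bar k$. The exceptional probability is at most $\varepsilon^{-C}e^{-c\varepsilon^5\sqrt\Lambda}$. Outside these events, we have for all $k\le\bar k$
$$\sum_\mu\|V_k(\mu)\|_2\le\varepsilon^3\bar k+|\mathcal G|^{1/2}\Lambda^{3/4}\le2\varepsilon^2\Lambda,\qquad\sum_\mu\Big\|\sum_{i\le k:\mu^i=\mu}(\nu^i-\mu)\Big\|_2\le3\varepsilon^2\Lambda.\tag{22}$$

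By (8) and a Chernoff bound, at least $\bar k$ coins land heads at visits to $x$, except with probability $Ce^{-c\Lambda^4}$. Summed over states, all exceptional events so far have probability at most $e^{-\Lambda^{1/4}}$. We exclude them from now on, and assume that every probe meets a free action.

**Most forecasts are close to free mixtures.** Let
$$\mathcal C=\{(\phi(x,a,y))_{a\in U}:\ y\in\mathcal P(\mathcal F(x))\}.$$
This set is compact and convex, and it contains every $\nu^i$. The second bound in (22) gives $\sum_{i\le k}\mathrm{dist}_2(\mu^i,\mathcal C)\le3\varepsilon^2\Lambda$. Call a forecast *near* if its Euclidean distance to $\mathcal C$ is at most $\varepsilon$. At most $3\varepsilon\Lambda$ of the forecasts are not near.

Uniformly over near $\mu$, we claim that
$$\hat I_a(\mu)\ge c\quad\text{for all }a\in U,\qquad\sum_{a\in U}\frac{-\mu_a\cdot u_x}{\hat I_a(\mu)}\le K_x+o(1).\tag{23}$$
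Take any sequence of horizons tending to infinity, with functions $\tilde u_x$ satisfying the hypothesis and near forecasts $\mu$. Along a subsequence, $\mu$ converges to some $\mu^\infty\in\mathcal C$, while $\tilde u_x\to u_x$. Each fixed $\lambda$ allowed in (11) is eventually allowed in (5). Thus $\liminf\hat I_a(\mu)\ge I_x(\mu_a^\infty)$. By Pinsker's inequality, the right side is at least $2c_0^2/(H+1)^2$. Together with (4), this proves (23).

**Information and cost.** Let $(F_\mu)_{\mu\in\mathcal G}$ be functions on $U\times\mathcal Z$ bounded in absolute value by $M$. By the definition of $e_i$, we have $F_{\mu^i}(a_i,z_i)=\langle e_i,w_{\mu^i}F_{\mu^i}\rangle$. The first bound in (22) therefore gives
$$\Big|\sum_{i\le k}F_{\mu^i}(a_i,z_i)-\sum_{i\le k}\sum_{a\in U}w_{\mu^i}(a)\,\mu^i_a\cdot F_{\mu^i}(a,\cdot)\Big|\le CM\varepsilon^2\Lambda.\tag{24}$$
Let $\Sigma_k$ be the sum of $s(\mu^i)$ over the near forecasts with $i\le k$. Write $W_k$ for the statistics after $k$ probes.

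First fix $a\in U$, and apply (24) to $F_\mu(a',z)=\mathbf 1\{a'=a\}\log(1-\lambda_a(\mu)\tilde u_x(z))$. For a near forecast, $\hat I_a(\mu)>\varepsilon$ by (23), so its term in the second sum is exactly $s(\mu)$. The other terms are nonnegative, because $\lambda=0$ is allowed in (5). Hence
$$\min_{a\in U}\log W_k(x,a)\ge\Sigma_k-o(\Lambda).\tag{25}$$

Next apply (24) to $F_\mu(a,z)=-u_x(z)$. By (23), a near forecast contributes at most $(K_x+o(1))s(\mu)$. The others contribute at most $3(H+1)\varepsilon\Lambda$ in total. Hence
$$\sum_{i\le k}-u_x(z_i)\le(K_x+o(1))\Sigma_k+o(\Lambda).\tag{26}$$

As long as $x$ has not passed, (25) gives $\Sigma_k\le(1+o(1))\Lambda$. By (23), we also have $\Sigma_k\ge c(k-3\varepsilon\Lambda)$. So $x$ passes after at most $C\Lambda<\bar k$ probes, and enough coins land heads for these probes to take place.

Finally, apply (26) just before the last probe, and add at most $H+1$ for that probe. The probes in $x$ cost at most $(K_x+o(1))\Lambda$. Summing over states completes the proof. $\square$
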